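\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Con}{\mathrm{Con}}

\title{Backoff Algorithms for Lossy Links\\[4pt]
\large Asymptotically Optimal Expected Makespan under Batched Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A backoff algorithm treats every missing acknowledgement (ACK) as a collision. On a wireless channel, the cause may instead be a weak link. A collision calls for transmitting less often, a weak link calls for transmitting more often, and the sender cannot tell which has occurred.

Here, we ask what this ambiguity costs for a single batch of $n$ packets. Up to $d_i-1$ of the collision-free transmissions of packet $i$ go unacknowledged, where the numbers $d_i$ are arbitrary but fixed in advance. Even a central scheduler may need $V=\sum_i d_i$ slots. We give an algorithm with expected makespan $O(V)$ that never listens to the channel and knows none of $n$, $V$, or the $d_i$. When $V/\max_i d_i$ grows, its makespan is at most $17V$ with probability tending to $1$.

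We then show that no windowed backoff algorithm has such a guarantee. Under independent losses with only two link qualities, each one needs $\Omega(n\log n)$ slots on some batch where ours needs $O(n)$, and this bound is tight. We also characterize the overhead of windowed algorithms when all links have the same unknown quality. Finally, if an adversary may distribute $n$ losses among the packets as the execution unfolds, then every algorithm that relies on ACKs alone needs $\Omega(n\log n)$ slots.
\end{abstract}

\section{Introduction}

Backoff algorithms coordinate access to a shared channel using very little information. A station transmits, waits for an \defn{acknowledgement (ACK)}, and tries again later if none comes. For a \defn{batch} of $n$ packets that start together, the \defn{makespan}, which is the number of slots until all packets are done, is well understood. It is $\Theta(n\log n)$ under binary exponential backoff (BEB), and somewhat smaller under \textsc{Log-Backoff} (LB) and \textsc{LogLog-Backoff} (LLB)~\cite{BFHKL}. It is $\Theta(n)$ under \textsc{Sawtooth-Backoff} (STB)~\cite{GT,GL} and its truncated variant (TSTB)~\cite{BKPY}.

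Anderton, Chakraborty, and Young~\cite{ACY} placed these five algorithms inside a WiFi simulator and found that performance is governed largely by ACK timeouts. Their account identifies each timeout with a collision. They point out that signal attenuation can also cause a timeout, at the same cost to the sender, and they check that this almost never happens in their layout.

Suppose that it does happen, and more often to some stations than to others. A station that has timed out many times now faces two explanations. It may be one of a great many stations, in which case it should slow down. Or it may be nearly alone on a poor link, in which case it should speed up. This leads to our question: {\it Can a backoff algorithm that cannot tell a loss from a collision keep up with a scheduler that has no collisions at all?}

Up to a constant factor, it can. However, the algorithm must give up the common contention windows on which all five of the above algorithms are built.

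\subsection{The Usual Theoretical Model}

Time is divided into synchronized slots, and all $n$ packets start in the first slot. We use the labels of~\cite{ACY} for the two assumptions that matter most here.

\begin{itemize}
\item {\bf A0.} A transmission occupies exactly one slot.
\item {\bf A1.} A transmission is acknowledged if and only if no other packet transmits in its slot.
\end{itemize}

A packet is \defn{active} until it receives an ACK, and afterwards it is silent. An algorithm is \defn{ACK-based} if all packets run the same code with independent private randomness, and the only feedback that a packet receives is its own ACK. Equivalently, the packets draw independent, identically distributed sets of slots, and each packet transmits in the slots of its set until it is acknowledged.

An ACK-based algorithm is \defn{windowed} if time is partitioned into a fixed sequence of windows, and each active packet transmits in one uniformly random slot of each window. The window sizes need not be monotonic. BEB, LB, LLB, STB, and TSTB, as analyzed in~\cite{ACY}, are all windowed.

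\subsection{Our Main Message}

We weaken A1 so that a packet may have to transmit alone several times before it is acknowledged. Let $V$ be the total number of such transmissions that may be needed.

Our main message is that $O(V)$ slots suffice in expectation, provided that each packet's share of $V$ is fixed in advance (Theorem~\ref{thm:main}). This covers independent losses with arbitrary unknown link qualities. In our algorithm, \textsc{Ramp-Backoff} (RB), a packet waits for a random time and then raises its sending probability linearly from zero.

Both the departure from windows and the proviso are needed (Theorems~\ref{thm:two}, \ref{thm:common}, and~\ref{thm:pooled}). Table~\ref{tab:summary} gives an overview.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
{\bf Losses} & {\bf Best windowed} & {\bf Best ACK-based}\\
\hline
None~\cite{GT,GL} & $\Theta(n)$ & $\Theta(n)$\\
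\hline
Independent, common quality $q$ & $O\big(\frac nq\log^{1+\epsilon}\frac2q\big)$, but not $O\big(\frac nq\log\frac2q\big)$ & $\Theta(n/q)$\\
\hline
Independent, $\sum_i 1/q_i\le 2n$ & $\Theta(n\log n)$ & $\Theta(n)$\\
\hline
A pooled budget of $n$ losses & $\Theta(n\log n)$ & $\Theta(n\log n)$\\
\hline
\end{tabular}
\caption{Worst-case median makespan for a batch of $n$ packets when link qualities are unknown. The loss models are defined in Section~\ref{sec:model}, and $\epsilon>0$ is any constant. The last three rows are established in this work.}
\label{tab:summary}
\end{table}

\section{A Model with Lost Acknowledgements}\label{sec:model}

Call a transmission \defn{solo} if it is the only one in its slot. We keep A0 and replace A1.

\begin{itemize}
\item {\bf A1$^*$.} Only a solo transmission can be acknowledged. Packet $i$ has an integer \defn{demand} $d_i\ge1$, fixed before the execution, and it is acknowledged no later than its $d_i^{\,\text{th}}$ solo transmission.
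\end{itemize}

Within this limit, an adversary decides which solo transmissions are acknowledged. It may see everything that has happened so far, but not future coin flips. Packets know neither $n$ nor any demand, including their own. It makes no difference whether the data or the ACK is lost, since the makespan $\W$ counts slots until every packet has received an ACK.

We call $V=\sum_i d_i$ the \defn{volume}, and we write $\dmax=\max_i d_i$. If the adversary withholds every ACK that it can, then $\W\ge V$ for every scheduler, centralized or not.

Under \defn{independent losses}, packet $i$ has a \defn{link quality} $q_i\in(0,1]$, and each of its solo transmissions is acknowledged independently with probability $q_i$. Flipping these coins in advance gives an instance of A1$^*$ in which the $d_i$ are independent geometric variables and $E[V]=\sum_i 1/q_i$.

For contrast, we also consider a \defn{pooled budget}. Here, the adversary may withhold $V-n$ ACKs in total, from whichever packets it likes. This model does not satisfy A1$^*$ with volume $V$.

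\medskip
\noindent{\bf How Do the Known Algorithms Fare?} Under each of BEB, LLB, LB, STB, and TSTB, only $O(\log^2 T)$ windows begin within the first $T$ slots. A packet that must transmit $d$ times therefore needs $2^{\Omega(\sqrt d)}$ slots. One packet of demand $\lceil\lg^3 n\rceil$ in an otherwise lossless batch makes the makespan superpolynomial, although $V=n+o(n)$.

If a packet knew its own demand, it could simulate $d_i$ packets running STB. It is tempting to guess $d_i$ by repeated doubling, but a failed guess does not reveal whether the demand or the contention was underestimated. Trying all combinations costs a logarithmic factor, which is the factor we wish to avoid.

\section{Ramp-Backoff}

RB proceeds in \defn{epochs} of doubling length, as specified in Figure~\ref{fig:rb}.

\begin{figure}[h]
\begin{tcolorbox}[colback=white]
{\bf Ramp-Backoff}\smallskip

For $w=1,2,4,\dots$, execute an epoch with slots numbered $0,\dots,2w-1$. Until it is acknowledged, a packet does the following in each epoch:
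\begin{itemize}
\item Choose a start $s$ uniformly at random from $\{0,\dots,w-1\}$.
\item For $a=0,\dots,w-1$, transmit in slot $s+a$ with probability $a/w$, using a fresh coin each time. Stay silent in all other slots.
\end{itemize}
\end{tcolorbox}
\caption{Pseudocode for RB.}\label{fig:rb}
\end{figure}

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2>0$ such that, for a single batch executing RB under A1$^*$, and for every $x\ge V$,
\[
\Pr(\W>17x)\le c_1\exp\big(-c_2(x/\dmax)^{1/3}\big).
\]
Consequently, $E[\W]\le 17V+O(\dmax)=O(V)$.
\end{theorem}

\noindent{\bf Why a Ramp?} We first give some informal intuition. While the channel is lightly loaded, packet $i$ leaves after about $d_i$ transmissions, up to a constant factor. The random starts spread these transmissions over the epoch, so the average load is $O(V/w)$. Thus, a light load sustains itself, and no packet needs to know its demand.

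The danger is a temporary overload, since packets then stop leaving and the overload grows. We need the load to stay low throughout the epoch, and a flat retry probability does not give this. A lone packet of demand $V$ needs that probability to be constant, but then a large batch would soon produce a cluster of nearby starts that jams the channel.

On the ramp, a packet of demand $d$ leaves after about $\sqrt{dw}$ slots, when its sending probability is about $\sqrt{d/w}$. Hence, the only packets that become aggressive are those with large demand, and there are few of them. The numerous packets with small demand leave while their probabilities are so small that their total load barely fluctuates.

\section{Upper Bounding the Makespan of RB}

We analyze one epoch in three steps. Lemma~\ref{lem:product} shows that, until the channel is first overloaded, packets are no more likely to remain jointly active than certain independent packets. Lemma~\ref{lem:age} shows that no packet climbs far up the ramp before that time. Lemma~\ref{lem:load} shows that the first overload is unlikely to occur. We use two standard facts; for the second, see~\cite{DP}.

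\begin{fact}\label{fact:basic}
For $0\le x<1$, we have $e^{-x/(1-x)}\le 1-x\le e^{-x}$ and $e^x-1\le x(1+x)$. For $x_1,\dots,x_k\in[0,1]$, we have $1-\sum_i x_i\le\prod_i(1-x_i)$.
\end{fact}

\begin{fact}\label{fact:chernoff}
If $X$ is a sum of independent indicator variables, $E[X]=\mu$, and $0<\delta<1$, then $\Pr(X\le(1-\delta)\mu)\le e^{-\delta^2\mu/2}$.
\end{fact}

\subsection{Setting Up an Epoch}

Fix a constant $\beta>e$, and consider an epoch with $w\ge\beta V$. We condition throughout on the history before this epoch. Choose a constant $\theta\le1/16$, with $1/\theta$ a power of two, such that
\begin{equation}\label{eq:theta}
\frac{(1+\theta)(1+4\theta)}{\gamma\beta}+\theta\le1,
\qquad\text{where }\gamma=e^{-1/(1-\theta)}.
\end{equation}
This is possible because the left side tends to $e/\beta<1$ as $\theta\to0$. In our analysis of the epoch, hidden constants depend only on $\beta$.

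Let $R=(w/\dmax)^{1/3}$. Our aim is a failure probability of $O(e^{-\Omega(R)})$. This is trivial for bounded $R$, so assume that $R\ge\max\{2/\theta,\,8/\gamma\}$. Let $H$ be the power of two with $w/R\le H<2w/R$. Since $w/R=R^2\dmax$, we have $2\le H\le\theta w$.

For convenience, draw a start $s_i$ for every packet, including those already acknowledged. The \defn{age} of packet $i$ in slot $t$ is $t-s_i$, which may be negative. Let $p(a)=a/w$ for $0\le a<w$, and let $p(a)=0$ otherwise. ``Active in slot $t$'' means active when that slot begins. The \defn{contention} in slot $t$ is
\[
\Con(t)=\sum_{i\text{ active in slot }t}p(t-s_i).
\]

Let $\tau$ be the first slot of the epoch in which $\Con(t)>1$ or some active packet has age at least $H$. Set $\tau=\infty$ if there is no such slot. Whether $\tau=t$ is determined when slot $t$ begins. We record three observations.

\begin{itemize}
\item[(O1)] In any slot $t\le\tau$, every active packet has age at most $H$.
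\item[(O2)] In any slot $t<\tau$, given the past, each active packet $i$ makes a solo transmission with probability at least $\gamma\,p(t-s_i)$. Indeed, all sending probabilities are below $\theta$ and sum to at most $1$. By Fact~\ref{fact:basic}, the other packets are all silent with probability at least $e^{-1/(1-\theta)}$.
\item[(O3)] If $\tau=\infty$, then all packets are acknowledged within the first $w+H\le 17w/16$ slots of the epoch.
\end{itemize}

\subsection{Comparison with Independent Packets}

For integers $a$, let $B_a$ be independent indicator variables with $\Pr(B_a=1)=\gamma p(a)$. Define
\[
u_i(a)=\Pr\Big(\sum_{b<a}B_b<d_i\Big).
\]
This is the probability that an idealized packet, each of whose transmissions is solo with probability $\gamma$, has not met demand $d_i$ by age $a$. At most $d_i$ indices $a$ satisfy both $B_a=1$ and $\sum_{b<a}B_b<d_i$. Taking expectations gives
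\begin{equation}\label{eq:work}
\sum_{a\ge0}p(a)\,u_i(a)\le d_i/\gamma .
\end{equation}

\begin{lemma}\label{lem:product}
Condition on the starts. For any slot $t$ of the epoch and any set $A$ of packets,
\[
\Pr\big(t\le\tau\text{ and all packets of $A$ are active in slot }t\big)\le\prod_{i\in A}u_i(t-s_i).
\]
\end{lemma}

\begin{proof}
For $0\le v\le t$, let $E_v$ be the event that $v\le\tau$ and all packets of $A$ are active in slot $v$. Let $Z_i(v)$ count the solo transmissions of packet $i$ in this epoch before slot $v$. Define
\[
f_i(v,r)=\Pr\Big(r+\sum_{v\le v'<t}B_{v'-s_i}<d_i\Big),
\qquad
M_v=\one_{E_v}\prod_{i\in A}f_i\big(v,Z_i(v)\big).
\]
We have $M_0\le\prod_{i\in A}u_i(t-s_i)$. By A1$^*$, a packet that is active in slot $t$ has $Z_i(t)<d_i$, so $M_t=\one_{E_t}$. It therefore suffices to show that $M_v$ is a supermartingale.

Condition on the history before a slot $v<t$. If $E_v$ fails or $\tau=v$, then $M_{v+1}=0$. So assume that $E_v$ holds and $v<\tau$. Let $I_i$ indicate a solo transmission by packet $i$ in slot $v$, and let $\pi_i=\Pr(I_i=1)$. Since $f_i$ is nonincreasing in $r$, we may write
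\[
f_i\big(v+1,Z_i(v)+I_i\big)=\alpha_i(1-\delta_iI_i),
\]
where $\alpha_i,\delta_i\in[0,1]$ are determined by the history. At most one $I_i$ equals $1$, so $\prod_i(1-\delta_iI_i)=1-\sum_i\delta_iI_i$. With all sums and products taken over $i\in A$, we obtain
\begin{align*}
E[M_{v+1}]
&\le\Big(\prod_i\alpha_i\Big)\Big(1-\sum_i\delta_i\pi_i\Big)\\
&\le\prod_i\alpha_i(1-\delta_i\pi_i)\\
&\le\prod_i\alpha_i\big(1-\delta_i\gamma p(v-s_i)\big)=M_v,
\end{align*}
where the second line uses Fact~\ref{fact:basic} and the third uses (O2). The final equality follows by conditioning on $B_{v-s_i}$ in the definition of $f_i(v,Z_i(v))$.
\end{proof}

\begin{lemma}\label{lem:age}
The probability that $\tau<\infty$ and some active packet has age at least $H$ in slot $\tau$ is $O(e^{-\Omega(R)})$.
\end{lemma}

\begin{proof}
By (O1), such a packet $i$ has $s_i+H=\tau$. Condition on the starts, and apply Lemma~\ref{lem:product} with $A=\{i\}$ and $t=s_i+H$. A union bound shows that the probability is at most $\sum_iu_i(H)$.

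The mean of $\sum_{b<H}B_b$ is
\[
\frac{\gamma H(H-1)}{2w}\ge\frac{\gamma H^2}{4w}\ge\frac{\gamma w}{4R^2}=\frac{\gamma R\dmax}{4}\ge2\dmax .
\]
Let $y=R\dmax$. Fact~\ref{fact:chernoff} with $\delta=1/2$ gives $u_i(H)\le e^{-\gamma y/32}$. Since $n\le w=R^3\dmax\le y^3$ and $y\ge R$, the sum is at most $y^3e^{-\gamma y/32}=O(e^{-\gamma R/64})$.
\end{proof}

\subsection{Upper Bounding the Contention}

A union bound over all $2w$ slots is too wasteful, since $R$ may be a constant while $w$ is huge. Instead, we cut the ramp into horizontal layers. A thin layer must be checked at many times, but its total is sharply concentrated. A thick layer is less concentrated, but it rises slowly and needs to be checked at only a few times.

\begin{lemma}\label{lem:load}
The probability that $\tau<\infty$ and $\Con(\tau)>1$ is $O(e^{-\Omega(R)})$.
\end{lemma}

\begin{proof}
Throughout, $L$ ranges over $\{1,2,4,\dots,H\}$. There are four steps.\smallskip

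\noindent{\bf (1) Layers.} For integers $a$, define
\[
\psi_L(a)=\min\{L,\max\{0,\,a+1-L\}\}.
\]
This function rises with slope $1$ between $a=L-1$ and $a=2L-1$, and it is constant elsewhere. Hence,
\begin{equation}\label{eq:layers}
\sum_L\psi_L(a)=w\,p(a)\qquad\text{for all }a\le H.
\end{equation}

We will check layer $L$ at the multiples of $g_L=\max\{1,\theta L\}$, which is a power of two. To allow for rounding, let $\chi_L(a)=\psi_L(a+g_L-1)$. Since $g_L\le L$, we have $\chi_L(a)=0$ for $a\le0$.

The difference $\chi_L(a)-\psi_L(a)$ is at most $g_L-1\le\theta L$. It is nonzero only if $g_L=\theta L>1$ and $a>L-g_L$, which forces $L<2a$. For $a\ge1$, the powers of two below $2a$ sum to less than $4a$. Therefore,
\begin{equation}\label{eq:rounded}
\sum_L\chi_L(a)\le(1+4\theta)\,w\,p(a)\qquad\text{for }0\le a\le H.
\end{equation}

\noindent{\bf (2) One layer in one slot.} Fix $L$ and a slot $t$. Let $J_i$ indicate that $t\le\tau$ and packet $i$ is active in slot $t$. Let $y_i=\chi_L(t-s_i)/L$ if $t-s_i\le H$, and let $y_i=0$ otherwise; thus $y_i\in[0,1]$. Define
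\[
Y_{L,t}=\sum_iy_iJ_i,
\qquad
\mu_L=\frac1{wL}\sum_i\sum_{a=0}^{H}\chi_L(a)\,u_i(a).
\]

We have $e^{\theta Y_{L,t}}=\prod_i\big(1+(e^{\theta y_i}-1)J_i\big)$. Given the starts, this expands into a nonnegative combination of the products $\prod_{i\in A}J_i$. Applying Lemma~\ref{lem:product} to each product, and then Fact~\ref{fact:basic}, yields
\[
E\big[e^{\theta Y_{L,t}}\mid s_1,\dots,s_n\big]
\le\prod_i\big(1+\theta(1+\theta)\,y_i\,u_i(t-s_i)\big).
\]
The $i^{\text{th}}$ factor depends only on $s_i$. The starts are independent, and $t-s_i$ takes any given value with probability at most $1/w$. Averaging over the starts gives $E[e^{\theta Y_{L,t}}]\le e^{\theta(1+\theta)\mu_L}$. By Markov's inequality, for any $z>0$,
\begin{equation}\label{eq:tail}
\Pr\big(Y_{L,t}>(1+\theta)\mu_L+z\big)\le e^{-\theta z}.
\end{equation}

\noindent{\bf (3) All layers.} Let $z_L=\theta w/(4\sqrt{LH})$. Let $G$ be the event that $Y_{L,t}\le(1+\theta)\mu_L+z_L$ for every $L$ and every slot $t$ that is a multiple of $g_L$.

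Write $L=H/2^k$, and recall that $R/2<w/H\le R$. Then $z_L\ge\theta R2^{k/2}/8$, and the number of slots checked for this layer is $2w/g_L\le2^{k+1}R/\theta$. By~\eqref{eq:tail},
\[
\Pr(G\text{ fails})\le\sum_{k\ge0}\frac{2^{k+1}R}{\theta}\exp\big(-\theta^2R2^{k/2}/8\big)=O\big(e^{-\theta^2R/16}\big).
\]
To see the last step, put $r=R2^{k/2}$. Then $2^kR\le2^{-k/2}r^3$, and $r^3e^{-\theta^2r/16}$ is bounded.\smallskip

\noindent{\bf (4) Reassembling the ramp.} Suppose that $G$ holds and $\tau<\infty$. Let $t_L$ be the largest multiple of $g_L$ that is at most $\tau$. A packet $i$ that is active in slot $\tau$ is also active in slot $t_L$, and by (O1) its age is at most $H$ in both slots. Since $\tau\le t_L+g_L-1$, we have $\psi_L(\tau-s_i)\le\chi_L(t_L-s_i)$. By~\eqref{eq:layers},
\[
\Con(\tau)\le\sum_L\frac Lw\,Y_{L,t_L}
\le(1+\theta)\sum_L\frac Lw\,\mu_L+\sum_L\frac Lw\,z_L .
\]
By~\eqref{eq:rounded} and~\eqref{eq:work},
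\[
\sum_L\frac Lw\,\mu_L\le\frac{1+4\theta}{w}\sum_i\sum_{a=0}^Hp(a)u_i(a)
\le\frac{(1+4\theta)V}{\gamma w}\le\frac{1+4\theta}{\gamma\beta}.
\]
Also, $\sum_L(L/w)z_L\le(\theta/4)\sum_{k\ge0}2^{-k/2}\le\theta$. Now~\eqref{eq:theta} gives $\Con(\tau)\le1$. Hence, the event in the lemma occurs only if $G$ fails.
\end{proof}

Together with (O3), Lemmas~\ref{lem:age} and~\ref{lem:load} give the following.

\begin{corollary}\label{cor:epoch}
Fix $\beta>e$. Under A1$^*$, whatever the earlier history, an epoch with $w\ge\beta V$ finishes all packets within its first $17w/16$ slots, except with probability $O\big(\exp(-\Omega((w/\dmax)^{1/3}))\big)$.
\end{corollary}

\subsection{Completing the Argument}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\beta=2.75$, and let $w$ be the least power of two with $w\ge\beta x$, so that $w<5.5x$. The earlier epochs have fewer than $2w$ slots in total. Unless the failure in Corollary~\ref{cor:epoch} occurs,
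\[
\W\le2w+\frac{17w}{16}<\frac{49}{16}\cdot5.5x<17x.
\]
Since $w\ge x$, the tail bound follows. Integrating it gives
\[
E[\W]\le17V+17\int_0^\infty c_1e^{-c_2(x/\dmax)^{1/3}}dx=17V+O(\dmax).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:indep}
For a single batch with independent losses, RB has expected makespan $O(\sum_i1/q_i)$. If all links have the same quality $q$, which may depend on $n$, then $\W\le18n/q$ with probability $1-O(e^{-\Omega(n^{1/4})})$. The hidden constants are absolute.
\end{corollary}

\begin{proof}
For the first claim, condition on the geometric demands and apply Theorem~\ref{thm:main}.

For the second, let $x=1.05n/q$. The probability that $V>x$ is the probability that $\lfloor x\rfloor$ coins of bias $q$ show fewer than $n$ heads. This is $O(e^{-\Omega(n)})$ by Fact~\ref{fact:chernoff}. A union bound gives $\Pr(\dmax>2n^{1/4}/q)\le ne^{-n^{1/4}}$. Outside these two events, $x\ge V$ and $x/\dmax\ge n^{3/4}/2$, and Theorem~\ref{thm:main} applies.
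\end{proof}

\begin{tcolorbox}[colback=white]
{\bf Result 1.} {\it For a batch with arbitrary unknown link qualities and independent losses, ACKs alone suffice to match the expected makespan of the best central scheduler up to a constant factor.}
\end{tcolorbox}

\section{The Cost of Windows}

Could a better sequence of windows do as well as RB? We show that it cannot. A window of size $w$ is useful to a group of weak packets only if the group has size roughly $w$, and the algorithm does not know the size of the group. To quantify this, let $\varphi(x)=e\,x\,e^{-x/2}$.

\begin{lemma}\label{lem:phi}
Let $p\in[0,1]$.
\begin{itemize}
\item[(a)] If $m/2<k\le m$, and each of $k$ packets transmits independently with probability $p$, then exactly one transmits with probability at most $\varphi(mp)$.
\item[(b)] The sum of $\varphi(mp)$ over $m=1,2,4,\dots$ is at most $20$.
\end{itemize}
\end{lemma}

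\begin{proof}
For (a), we have $kp(1-p)^{k-1}\le mp\,e^{-p(k-1)}\le mp\,e^{1-mp/2}$.

For (b), the values $mp\le2$ sum to at most $4$, and $\varphi(x)\le ex$, so they contribute at most $4e$. The reciprocals of the values $mp>2$ sum to at most $1$. Since $x\varphi(x)\le16/e$ for all $x\ge0$, these contribute at most $16/e$. Finally, $4e+16/e<20$.
\end{proof}

For a windowed algorithm, let $w_t$ be the size of the window that contains slot $t$, for $t=1,2,\dots$.

\begin{lemma}\label{lem:group}
Consider a windowed algorithm under independent losses, and a group of $m$ packets of link quality $q$. Whatever the other packets in the batch, for every integer $T\ge0$,
\[
\Pr(\W\le T)\le\frac{2q}{m}\sum_{t\le T}\varphi(m/w_t).
\]
\end{lemma}

\begin{proof}
Call a window \emph{early} if more than $m/2$ packets of the group are active when it begins. Let $X$ count the ACKs that the group receives in those slots $t\le T$ that lie in early windows. If $\W\le T$, then $X\ge m/2$.

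Condition on the history before an early window, and let $t$ be one of its slots. The members that are active when the window begins choose slot $t$ independently, each with probability $1/w_t$. By Lemma~\ref{lem:phi}(a), the group receives an ACK in slot $t$ with probability at most $q\,\varphi(m/w_t)$. Thus, $E[X]\le q\sum_{t\le T}\varphi(m/w_t)$, and Markov's inequality completes the proof.
\end{proof}

\subsection{Two Link Qualities}

\begin{theorem}\label{thm:two}
Let $n\ge2$, and consider any windowed algorithm, which may depend on $n$. There is a batch of $n$ packets with independent losses, at most two distinct link qualities, and $\sum_i1/q_i\le2n$, for which $\W>(n\lg n)/160$ with probability at least $3/4$.
\end{theorem}

\begin{proof}
Let $T=\lfloor(n\lg n)/160\rfloor$. There are more than $\lg n$ powers of two in $[1,n]$. By Lemma~\ref{lem:phi}(b), one of them, say $m$, satisfies $\sum_{t\le T}\varphi(m/w_t)\le20T/\lg n$.

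Give $m$ packets quality $q=m/n$, and give the rest quality $1$. Then $\sum_i1/q_i=2n-m$. By Lemma~\ref{lem:group}, $\Pr(\W\le T)\le40T/(n\lg n)\le1/4$.
\end{proof}

On these batches, RB has expected makespan $O(n)$. The next theorem shows that the lower bound is tight.

\begin{theorem}\label{thm:winupper}
There is a windowed algorithm that, with probability at least $1/2$, finishes a batch within $O(U\log(2U))$ slots. Here, $U=V$ under A1$^*$ or a pooled budget, and $U=\sum_i1/q_i$ under independent losses.
\end{theorem}

\begin{proof}
For $w=2,4,8,\dots$, phase $w$ runs through the sizes $z=w,w/2,\dots,2$, and it executes $w/z$ windows of size $z$. The phase has $w\lg w$ slots. Consider the first phase with $w\ge16U$, which ends within $O(U\log(2U))$ slots.

Call a window of size $z$ in this phase \emph{matched} if it begins with $m$ active packets, where $z/4<m\le z/2$. Each packet in a matched window is solo with probability at least $1/2$, so the window has at least $z/8$ solo transmissions in expectation. The whole execution has at most $U$ solo transmissions in expectation. Hence, the expected number of slots in matched windows is at most $8U$, and with probability at least $1/2$ there are fewer than $w$ such slots.

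In that case, each size has an unmatched window. If $m\le z/2$ when size $z$ begins, it follows that $m\le z/4$ when size $z$ ends. Initially $m\le n\le w/2$, so by induction $m\le1/2$ when the phase ends.
\end{proof}

\subsection{A Common Link Quality}

Windows have a cost even when all links are alike. In this case, the achievable overheads are characterized by the convergence of a series.

\begin{theorem}\label{thm:common}
Let $1\le h_1\le h_2\le\cdots$, and consider batches with independent losses and a common link quality $q$.
\begin{itemize}
\item[(a)] If $\sum_j1/h_j<\infty$, then there are a windowed algorithm and a constant $K$ such that, for all $n,j\ge1$ and $q\ge2^{-j}$, we have $\Pr(\W\le Kh_j2^jn)\ge1/2$.
\item[(b)] If $\sum_j1/h_j=\infty$, then no such algorithm and constant exist, even if the guarantee is required only for $q=2^{-j}$ and for $n$ sufficiently large in terms of $j$.
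\end{itemize}
\end{theorem}

\begin{proof}
We begin with (b). Suppose that the guarantee holds. Fix $J$, and take a large integer $T$. For $j\le J$, let $n_j$ be the largest power of two that is at most $T/(Kh_j2^j)$. The $n_j$ are distinct because $h_j$ is nondecreasing, and the guarantee applies to all of them once $T$ is large enough. Lemma~\ref{lem:group}, with $m=n_j$ and $q=2^{-j}$, gives
\[
\sum_{t\le T}\varphi(n_j/w_t)\ge\frac{2^jn_j}{4}\ge\frac{T}{8Kh_j}.
\]
Summing over $j\le J$ and applying Lemma~\ref{lem:phi}(b) yields $\sum_{j\le J}1/h_j\le160K$. Since $J$ is arbitrary, the series converges, which is a contradiction.

For (a), we use a slowed run of STB. For a power of two $N$, an \emph{$(N,j)$-run} has stages $k=0,\dots,\lg N$, where stage $k$ consists of $6\cdot2^j$ windows of size $2N/2^k$. The run has at most $24\cdot2^jN$ slots. We claim that it finishes all packets with probability at least $2/3$ if $n\le N$ and $q\ge2^{-j}$.

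Let $m_k$ be the number of active packets after $k$ stages. Let $G_k$ be the event that $m_\ell\le N/2^\ell$ for all $\ell\le k$. On $G_k$, in each window of stage $k$, an active packet is acknowledged with probability at least $2^{-j-1}$. It therefore outlasts the stage with probability at most $e^{-3}<1/8$. By induction, $E[m_{k+1}\one_{G_k}]\le N/8^{k+1}$, and so $\Pr(G_k\setminus G_{k+1})\le4^{-(k+1)}$. These bounds sum to at most $1/3$, and on $G_{\lg N+1}$ no packet remains. This proves the claim.

The algorithm has phases $T=1,2,4,\dots$. In phase $T$, for each $j$ with $2^jh_j\le T$, it executes an $(N,j)$-run, where $N$ is the largest power of two that is at most $T/(2^jh_j)$. With $S=\sum_j1/h_j$, the phase has at most $24ST$ slots. Given $n$ and $j$, the first phase with $T\ge2n2^jh_j$ contains an $(N,j)$-run with $N\ge n$. This phase ends within $48ST\le192Sh_j2^jn$ slots.
\end{proof}

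Taking $h_j=j^{1+\epsilon}$ in (a) and $h_j=j$ in (b) gives the windowed entry in the second row of Table~\ref{tab:summary}. The other entry follows from Corollary~\ref{cor:indep} and the fact that $T$ slots yield at most $qT$ ACKs in expectation.

\begin{tcolorbox}[colback=white]
{\bf Result 2.} {\it Windowed algorithms can be asymptotically optimal on a reliable channel. When link qualities are unknown, every one of them loses a logarithmic factor in the worst case.}
\end{tcolorbox}

\section{Discussion}

We first show that demands cannot be replaced by a pooled budget. We then consider what our results do and do not say about WiFi.

\subsection{A Lower Bound for Pooled Budgets}

\begin{theorem}\label{thm:pooled}
Let $n\ge2$, and consider any ACK-based algorithm, which may depend on $n$. On a batch of $n$ packets, an adversary that withholds at most $n$ ACKs in total can force $\W>(n\lg n)/80$ with probability at least $3/4$.
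\end{theorem}

\begin{proof}
Recall that each packet independently draws a set of slots in which to transmit. Let $p_t$ be the probability that this set contains slot $t$, and let $T=\lfloor(n\lg n)/80\rfloor$. By Lemma~\ref{lem:phi}(b), some power of two $m\le n$ satisfies $\sum_{t\le T}\varphi(mp_t)\le20T/\lg n\le n/4$. The adversary fixes $m$ target packets and withholds the first $n$ ACKs that are due to any of them.

Let $X$ count the slots $t\le T$ that belong to the set of exactly one target. By Lemma~\ref{lem:phi}(a), $E[X]\le n/4$, so $X\le n$ with probability at least $3/4$. While all targets are active, every solo transmission by a target up to slot $T$ occurs in one of these $X$ slots. Hence, if $X\le n$, then no target is acknowledged by slot $T$.
\end{proof}

Theorem~\ref{thm:winupper} gives a matching upper bound.

\begin{tcolorbox}[colback=white]
{\bf Result 3.} {\it With ACKs alone, $n$ losses allow makespan $O(n)$ if they are allotted to the packets in advance, but they force $\Omega(n\log n)$ if they can be allotted during the execution.}
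\end{tcolorbox}

\subsection{Scope of Our Findings}

\noindent{\bf What if timeouts are expensive?} The model of~\cite{ACY} charges $D\ge1$ additional slots for a collision. Suppose that a lost ACK is charged in the same way. Then RB has expected total time at most $(1+D)E[\W]=O(DV)$. Any scheduler can be forced to pay $D(V-n)$ for losses alone, so this is asymptotically optimal for every $D$ once $V\ge2n$. With no losses, the bound is $O(nD)$, as for STB in~\cite{ACY}.\medskip

\noindent{\bf Does RB transmit too often?} A packet that stays active throughout an epoch transmits about $w/2$ times, so RB is not frugal with energy. Some behavior of this kind is unavoidable. Suppose that an ACK-based algorithm always has expected makespan at most $KV$, and consider a lone packet of demand $d$. With probability at least $1/2$, its set must contain $d$ of the first $2Kd$ slots. Thus, a packet that receives no ACK is scheduled to transmit in a constant fraction of the slots.\medskip

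\noindent{\bf Is RB ready for use in WiFi?} We make no such claim. Our results are analytical, and we have not run simulations. The leading constant in Theorem~\ref{thm:main} is moderate, but our proof gives poor values for $c_1$ and $c_2$. We also assume a common start and synchronized slots. Finally, the lower bounds for windows concern fixed common boundaries, as in the analysis of~\cite{ACY}. They do not cover a station that opens its next window immediately after a timeout.

\section{Related Work}

\noindent{\bf Theoretical Results.} Linear makespan for a lossless batch of unknown size is achieved by STB~\cite{GT,GL}; see~\cite{BFHKL} for monotonic algorithms and~\cite{FMM} for explicit constants. This is the case $d_1=\dots=d_n=1$ of our problem. The cost of collisions identified in~\cite{ACY} is reduced by Biswas, Chakraborty, and Young~\cite{BCY} using ternary channel feedback. Recent work on algorithms that do not listen addresses staggered wake-up times~\cite{CCDKPP} and instability under Poisson arrivals~\cite{GoLa}. In all of these, a solo transmission succeeds.

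The closest work on unequal packets is by Bender, Fineman, and Gilbert~\cite{BFG}, who also measure makespan against total volume. There, a job needs a run of consecutive collision-free slots. Our demands can be met piecemeal, and the difficulty is that they are hidden.

The closest work on unreliable channels concerns jamming~\cite{BFGY,CJZ,JZ}. In particular, Jiang and Zheng~\cite{JZ} resolve a batch efficiently under jamming and without collision detection. These algorithms listen to the channel, at least for the successes of other packets, and the disruption affects slots rather than individual links. Random faults with a common constant probability have been studied for broadcast in radio networks~\cite{CHHZ}. We are not aware of an earlier ACK-based algorithm whose makespan is within a constant factor of optimal for unknown link qualities.\medskip

\noindent{\bf Techniques.} Random initial delays are a classical way to spread load~\cite{LMR}, and raising the sending probability after failures is the backon idea of STB. The lightly loaded regime that RB maintains is the good operating point of slotted ALOHA~\cite{CH}, which explains the constant $e$ in Corollary~\ref{cor:epoch}. The one-slot inequality in Lemma~\ref{lem:product} is an instance of the zero-one lemma for negative association~\cite{DR}, and Lemma~\ref{lem:load} is a chaining argument in the style of Kolmogorov.

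The principle behind Lemma~\ref{lem:phi}, that a slot serves only a few scales of contention, is standard in radio-network lower bounds~\cite{ABLP,KM}. The sweep over scales in Theorem~\ref{thm:winupper} resembles the Decay protocol~\cite{BGI}, and the time-sharing in Theorem~\ref{thm:common}(a) resembles universal restart schedules~\cite{LSZ}.\medskip

\noindent{\bf Losses under 802.11.} The confusion between noise and collisions is well known in the networking literature. For example, see~\cite{NLTX} for saturation throughput on error-prone channels, and~\cite{MCL} for a way to estimate the two kinds of failure using additional MAC-layer measurements. RB makes no attempt to separate them.

\section{Concluding Remarks and Open Questions}

For a single batch with demands fixed in advance, mistaking losses for collisions need cost only a constant factor in expected makespan. Windowed algorithms pay a logarithmic factor in the worst case.

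Several questions remain. What is the best leading constant when $\dmax=o(V)$, and what is the best exponent in the tail bound of Theorem~\ref{thm:main}? If each packet may transmit only $t^{\alpha}$ times in its first $t$ slots, for some $\alpha<1$, which demand vectors can still be served in $O(V)$ slots? How little listening suffices to defeat a pooled budget? Finally, it would be informative to test a ramp in a detailed simulator, with some stations placed near the edge of the access point's range.

\begin{thebibliography}{99}\small

\bibitem{ABLP} N. Alon, A. Bar-Noy, N. Linial, and D. Peleg. A lower bound for radio broadcast. \emph{J. Comput. Syst. Sci.}, 1991.

\bibitem{ACY} W. C. Anderton, T. Chakraborty, and M. Young. Windowed backoff algorithms for WiFi: theory and performance under batched arrivals. \emph{Distributed Computing} 34:367--393, 2021. arXiv:2011.04902.

\bibitem{BGI} R. Bar-Yehuda, O. Goldreich, and A. Itai. On the time-complexity of broadcast in multi-hop radio networks: an exponential gap between determinism and randomization. \emph{J. Comput. Syst. Sci.}, 1992.

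\bibitem{BFHKL} M. A. Bender, M. Farach-Colton, S. He, B. C. Kuszmaul, and C. E. Leiserson. Adversarial contention resolution for simple channels. \emph{SPAA}, 2005.

\bibitem{BFG} M. A. Bender, J. T. Fineman, and S. Gilbert. Contention resolution with heterogeneous job sizes. \emph{ESA}, 2006.

\bibitem{BFGY} M. A. Bender, J. T. Fineman, S. Gilbert, and M. Young. How to scale exponential backoff: constant throughput, polylog access attempts, and robustness. \emph{SODA}, 2016.

\bibitem{BKPY} M. A. Bender, T. Kopelowitz, S. Pettie, and M. Young. Contention resolution with log-logstar channel accesses. \emph{STOC}, 2016.

\bibitem{BCY} U. Biswas, T. Chakraborty, and M. Young. Softening the impact of collisions in contention resolution. arXiv:2408.11275, 2024.

\bibitem{CCDKPP} Z. Cai, K. Chen, S. Du, T. Kopelowitz, S. Pettie, and B. Plosk. Contention resolution, with and without a global clock. arXiv:2602.12070, 2026.

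\bibitem{CH} A. B. Carleial and M. E. Hellman. Bistable behavior of ALOHA-type systems. \emph{IEEE Trans. Commun.}, 1975.

\bibitem{CHHZ} K. Censor-Hillel, B. Haeupler, D. E. Hershkowitz, and G. Zuzic. Broadcasting in noisy radio networks. \emph{PODC}, 2017.

\bibitem{CJZ} H. Chen, Y. Jiang, and C. Zheng. Tight trade-off in contention resolution without collision detection. \emph{PODC}, 2021.

\bibitem{DP} D. Dubhashi and A. Panconesi. \emph{Concentration of Measure for the Analysis of Randomized Algorithms}. Cambridge University Press, 2009.

\bibitem{DR} D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. \emph{Random Structures \& Algorithms}, 1998.

\bibitem{FMM} A. Fern\'andez Anta, M. A. Mosteiro, and J. R. Mu\~noz. Unbounded contention resolution in multiple-access channels. arXiv:1107.0234, 2011.

\bibitem{GT} M. Ger\'eb-Graus and T. Tsantilas. Efficient optical communication in parallel computers. \emph{SPAA}, 1992.

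\bibitem{GoLa} L. A. Goldberg and J. Lapinskas. The instability of all backoff protocols. arXiv:2602.21315, 2026.

\bibitem{GL} R. I. Greenberg and C. E. Leiserson. Randomized routing on fat-trees. \emph{FOCS}, 1985.

\bibitem{JZ} Y. Jiang and C. Zheng. Robust and optimal contention resolution without collision detection. \emph{SPAA}, 2022.

\bibitem{KM} E. Kushilevitz and Y. Mansour. An $\Omega(D\log(N/D))$ lower bound for broadcast in radio networks. \emph{SIAM J. Comput.}, 1998.

\bibitem{LMR} F. T. Leighton, B. M. Maggs, and S. B. Rao. Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps. \emph{Combinatorica}, 1994.

\bibitem{LSZ} M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. \emph{Inf. Process. Lett.}, 1993.

\bibitem{MCL} D. Malone, P. Clifford, and D. J. Leith. MAC layer channel quality measurement in 802.11. \emph{IEEE Commun. Lett.}, 2007.

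\bibitem{NLTX} Q. Ni, T. Li, T. Turletti, and Y. Xiao. Saturation throughput analysis of error-prone 802.11 wireless networks. \emph{Wireless Commun. Mobile Comput.}, 2005.

\end{thebibliography}

\end{document}
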